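\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\large\textbf{Identification of partially observed nonlinear systems with fractional noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: Let $Y$ be a stationary process obtained from a multidimensional fractional Brownian motion of Hurst index $H\neq\frac12$ through an arbitrary nonconstant functional with exponentially fading memory. We prove that the law of $Y$ sampled at any fixed step determines $H$ and the functional itself, up to passing the noise through a unitary linear filter. In particular it determines the law of $Y$ in continuous time. Nothing is assumed about smoothness, Hermite rank or the number of hidden variables, and the statement is false for $H=\frac12$. It follows that a stable, observable and invertible state-space model is determined by its sampled output up to a change of state variables. We then treat the system $dX_t=b(X_t)dt+dV_t$, $dV_t=a(V_t)dt+\sigma dB^H_t$, with $V$ unobserved. Here $H$, $\sigma$ and the functions $a$ and $b$ can be estimated jointly and consistently at a fixed step. The only ambiguity occurs in the linear model of El Onsy, Es-Sebaiy and Viens, where the two rates can be exchanged.

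\section{Introduction}

\subsection{Context and background}

A system driven by fractional Brownian motion (fBm) is rarely seen in full. One usually records a few of its coordinates, at discrete times, and has to infer the hidden dynamics and the memory parameter together. Long-memory stochastic volatility \cite{CR} is the standard example. The first question in such a problem is how much of the model survives these two losses of information.

El Onsy, Es-Sebaiy and Viens \cite{EEV}, extending the Brownian study \cite{BPS}, examined this question for
\begin{equation}
dX_t=-\theta X_t\,dt+dV_t,\qquad dV_t=-\rho V_t\,dt+dB^H_t, \label{linear}
\end{equation}
with $H>\frac12$ known. Their conditions on the time step become stronger as fewer components are observed. When only $X$ is available, consistency is obtained for a step that tends to zero like a power of the sample size. They single out the joint estimation of drift, diffusion and memory parameters from discrete data as the broad unresolved problem behind their work. This leaves open whether partial observation really has to be paid for by fast sampling, and whether anything can be recovered without the explicit Gaussian formulas available for (\ref{linear}).

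For linear Gaussian models a fixed step is known to be workable. Tsai and Chan \cite{TC1,TC2} developed likelihood inference for sampled fractional continuous-time ARMA processes. Their work is the linear precursor of ours, including the idea that long memory can overcome aliasing. Moment estimators for stationary Gaussian models are studied in \cite{EV}.

For nonlinear equations, Panloup, Tindel and Varvenne \cite{PTV} estimate the drift at a fixed step, and Haress and Richard \cite{HR} estimate drift, diffusion and Hurst parameters jointly. Both papers observe the whole state and take identifiability as a hypothesis, which they verify in certain Ornstein-Uhlenbeck families and small perturbations of them. Bayesian algorithms for partially observed equations are given in \cite{BDK}. We know of no general identification theorem for hidden nonlinear fractional systems. With Brownian noise, identification can fail even for fully observed linear systems \cite{Ph,HS}.

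We describe exactly which fractional models with exponentially fading memory produce the same sampled data. The description does not depend on the step. Thus, in this class, sampling causes no loss of identifiability, however little of the system is observed.

\subsection{Summary of results and heuristics}

\begin{itemize}
\item Section 2 defines the models $Y_t=\Phi(B_{t+\cdot}-B_t)$. The one requirement is that $\Phi$ can be approximated in $L^2$, with exponentially small error, from the noise in a finite window.

\item Section 3 studies joint moments at widely separated times. Seen from far away, $\Phi$ looks like a formal series in the noise and its derivatives. The moments expand into sums of diagrams whose edges carry $|t|^{2H-2}$. Theorem \ref{formal} shows that these sums determine the series up to a unitary filter.
\begin{itemize}
\item Since $2H-2$ is not an integer, the branching at $t=0$ gives information on the number of edges between two vertices. For rational $H$ it gives this number only modulo an integer, and different Wiener chaoses can cancel. We isolate extremal terms with diagrams shaped like a cube, which a positivity argument shows to be nonzero.
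\item With these diagrams we remove all terms of degree above two and obtain an exactly quadratic series. Invariant theory then produces a linear one, which plays the role of one coordinate of the noise. We split it off and use induction on the dimension of the noise.
\end{itemize}

\item Section 4 contains the statistical results.
\begin{itemize}
\item The main result is Theorem \ref{main}. For $H\ne\frac12$ and nonconstant $\Phi$, two models have the same sampled law if and only if
\[
\wt H=H\quad\text{and}\quad\wt\Phi(B)=\Phi(UB)\ \text{ for some all-pass filter }U.
\]
The gaps between observations may tend to infinity, and measurement errors of unknown law are allowed.
\item Theorem \ref{state} recovers a hidden state equation up to conjugacy.
\item Theorems \ref{cascade} and \ref{consistent} settle identification and consistent joint estimation for the nonparametric version of (\ref{linear}).
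\end{itemize}
\item The Appendix proves the two analytic lemmas behind the moment expansion.
\end{itemize}

We obtain no rates of convergence. We also do not treat systems whose memory fails to fade exponentially, or noise coordinates with different Hurst indices.

Several ideas are borrowed. The calculus of Section 3 is the operator product expansion of a generalized free field. That a Wick polynomial of a free field generates either the field or its square is a theorem of Langerholc and Schroer \cite{LS}, in a different setting and with a different proof. Repeated doubling into a cube is the device behind Gowers norms \cite{Go}. The combination of reflection positivity with orthogonal invariants, and the simulation of an edge by a larger graph, come from the theory of graph parameters \cite{Sz,LSz}. Moment bounds for weakly correlated Gaussian variables go back to Taqqu \cite{Ta}. The last step of Theorem \ref{state} is the usual uniqueness argument of deterministic realization theory \cite{Su}.

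\section{Preliminaries}

We refer to \cite{Ja} for Wiener chaos, the diagram formula and hypercontractivity. Let $B$ be a two-sided fBm in $\R^m$ with independent coordinates and index $H\in(0,1)$, and let $(\vartheta_tB)_s=B_{t+s}-B_t$. Put
\[
\delta=1-H,\qquad \gamma(t)=H(2H-1)|t|^{-2\delta}.
\]
If $H\neq\frac12$, then $\gamma\ne0$ and $2\delta\notin\mathbb Z$. For step functions $h,g$ whose supports are at positive distance, the Wiener integrals satisfy
\begin{equation}
E[B(h)B(g)]=\iint h(s)\cdot g(s')\,\gamma(s-s')\,ds\,ds'. \label{cov}
\end{equation}
We identify $h$ with $\hat h(z)=\int e^{zs}h(s)ds$. One has $E[B(h)^2]=c_H\int|\hat h(i\lambda)|^2|\lambda|^{1-2H}d\lambda$. The completion $\HH$ of the step functions consists of all $f:i\R\to\mathbb C^m$ of finite norm with $f(-z)=\overline{f(z)}$. A real square integrable functional has a chaos expansion $\Phi(B)=\sum_{q\ge0}I_q(f_q)$, where $f_q:(i\R)^q\to(\mathbb C^m)^{\otimes q}$ is symmetric.

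An \emph{all-pass filter} is a measurable function $U$ on $i\R$, with values in the unitary $m\times m$ matrices, such that $U(-z)=\overline{U(z)}$. The formula $(UB)(f)=B(Uf)$ defines another fBm of index $H$. We have $\vartheta_tUB=U\vartheta_tB$, and the kernels of $\Phi(UB)$ are $U(z_1)\otimes\dots\otimes U(z_q)f_q$.

A square integrable functional $\Phi$ with values in $\R^p$ has \emph{fading memory} if, for some $C,\kappa>0$,
\begin{equation}
\big\|\Phi-E[\Phi\mid B_s,\ |s|\le L]\big\|_2\le Ce^{-\kappa L},\qquad L\ge1. \label{fading}
\end{equation}
This is geometric near-epoch dependence. It is preserved by Lipschitz functions of $\Phi$.

\medskip
\noindent\emph{Formal series.} Let $\mathcal S$ be the algebra of real formal series in the variables $\xi_{k,a}$, $k\ge0$, $1\le a\le m$, with coefficientwise convergence. The vector $\xi_k$ stands for the $k$th derivative of $\dot B$. The variable $\xi_{k,a}$ has \emph{level} $k$ and \emph{weight} $\delta+k$, and weights add under multiplication. Only finitely many monomials have weight below a given bound.

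A monomial of degree $q$ and weight $w$ has \emph{type} $(q,w)$. Note that $2w\equiv2\delta q$, where $\equiv$ denotes equality modulo $1$. We write $F^{(c)}$ for the part of $F$ with $2w\equiv c$. The \emph{order} of $F$ is the least weight occurring in it, and its component of that weight is its \emph{initial term}. Its \emph{degree} is the supremum of the degrees occurring. We call $F$ \emph{linear}, or \emph{quadratic}, if all its monomials have degree exactly one, or exactly two. Finally, $\partial$ is the derivation with $\partial\xi_k=\xi_{k+1}$, and
\[
\xi_k(x)=\sum_{j\ge0}\frac{x^j}{j!}\,\xi_{k+j}.
\]

\noindent\emph{Diagrams.} Let $F_1,\dots,F_n\in\mathcal S$ and let $x_1,\dots,x_n$ be distinct reals. To form a diagram, choose a monomial of each $F_u$, regard its factors as legs attached to the vertex $x_u$, and join some pairs of legs belonging to different vertices. The value of the diagram is the product of
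\begin{itemize}
\item the coefficients of the chosen monomials;
\item a factor $\mathbf 1_{a=b}(-1)^l\gamma^{(k+l)}(x_u-x_v)$ for each edge joining $\xi_{k,a}$ at $x_u$ to $\xi_{l,b}$ at $x_v$;
\item a factor $\xi_{k,a}(x_u)$ for each free leg $\xi_{k,a}$ at $x_u$.
\end{itemize}
The \emph{input weight} $W$ is the total weight of the chosen monomials. The component of weight $w$ of the value is homogeneous of degree $w-W$ in $x$. Hence the sum over all diagrams of the terms homogeneous of degree $-\beta$ is a well defined series
\[
[F_1(x_1)\cdots F_n(x_n)]_\beta\in\mathcal S .
\]
For $\beta=W$, its constant term is the \emph{correlation} $\langle F_1(x_1)\cdots F_n(x_n)\rangle_W$. This is the finite sum of the diagrams of input weight $W$ without free legs.

If a diagram has $n_{uv}$ edges between $u$ and $v$, its \emph{phase} is the array $c_{uv}=2\delta n_{uv}\in\R/\mathbb Z$. A superscript $c$ on either bracket restricts the sum to diagrams of phase $c$.

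A linear series $\sum_k u_k\cdot\xi_k$ will be identified with $u(z)=\sum_k u_kz^k$, so that $\partial$ is multiplication by $z$. For linear series the only correlations of two factors are
\begin{equation}
\langle u(x)v(y)\rangle_{2\delta+j}=\gamma^{(j)}(x-y)\times\big(\text{coefficient of $z^j$ in }u(z)^{\top}v(-z)\big). \label{two}
\end{equation}
A \emph{formal all-pass filter} is a matrix $U$ over $\R[[z]]$ with $U(z)^\top U(-z)=I$. Its action on linear series extends to a continuous automorphism of $\mathcal S$. Applying (\ref{two}) to each edge shows that this automorphism preserves all correlations.

We will use the following classical result. It combines the first fundamental theorem for the orthogonal group \cite{We} with the fact that invariant polynomials separate the orbits of a compact group. The case of infinite families follows from the finite case by compactness of $O(m)$.

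\begin{theorem}\label{weyl}
Let $t_i,\wt t_i\in(\R^m)^{\otimes j_i}$, $i\in I$. Suppose that every complete contraction of indices in pairs, in every finite tensor product of the $t_i$ (with repetitions allowed), equals the same contraction of the $\wt t_i$. Then there is $O\in O(m)$ such that $\wt t_i=O^{\otimes j_i}t_i$ for all $i$.
\end{theorem}

\section{Asymptotic behavior of joint moments}

By Lemma \ref{holo} in the Appendix, the kernels $f_q$ of a real functional with fading memory are holomorphic near the origin. In their Taylor series, replace $z_1^{k_1}\cdots z_q^{k_q}\,e_{a_1}\otimes\dots\otimes e_{a_q}$ by $\xi_{k_1,a_1}\cdots\xi_{k_q,a_q}$, and sum over $q$. We call the resulting series the \emph{symbol} of the functional. If $\Phi_1,\dots,\Phi_n$ have fading memory, moments of all orders and symbols $F_1,\dots,F_n$, Lemma \ref{expansion} gives
\begin{equation}
E\prod_{u=1}^n\Phi_u(\vartheta_{Nx_u}B)=\sum_{W\le A}N^{-W}\langle F_1(x_1)\cdots F_n(x_n)\rangle_W+o(N^{-A}) \label{exp}
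\end{equation}
as $N\to\infty$, for every $A\ge0$. In this section we show that the coefficients of these expansions determine the symbols up to a formal all-pass filter. We assume $H\neq\frac12$ throughout.

\begin{lemma}\label{phase}
The function $x\mapsto\langle F_1(x_1)\cdots F_n(x_n)\rangle_W$ determines its part of any given phase, by a rule which does not involve $H$.
\end{lemma}

\begin{proof}
Fix an ordering of the $x_u$ and represent phases in $[0,1)$. The part of phase $c$ is $\prod_{u<v}|x_u-x_v|^{-c_{uv}}$ times a rational function. Analytic continuation in $\mathbb C^n$ along a suitably oriented loop around the hyperplane $x_u=x_v$ multiplies it by $e^{2\pi ic_{uv}}$. Joint eigenvectors with distinct systems of eigenvalues are linearly independent, so the decomposition is unique.
\end{proof}

A nonzero phase forces at least one edge, and phase $0$ excludes a single edge. We use these two facts repeatedly.

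A \emph{corner} of $F$ is a nonzero component $T$ of some type $(q,w)$, $q\ge1$, such that every other nonzero component of degree at least $q$ has weight greater than $w$. If $F$ has degree at least $j\ge1$, it has a corner of degree at least $j$: among the components of degree at least $j$, take the least weight and then the largest degree.

We regard $T$ as a symmetric tensor over the span of finitely many $\xi_{k,a}$. The \emph{support} of a tensor in a given slot is the smallest subspace $D$ such that the tensor lies in the product of $D$ with the remaining slots. For $T$ it is the same in all slots.

\begin{lemma}\label{cube}
Let $T$ be a corner of $F$, of type $(q,w)$. There are distinct points $x_u$, indexed by the vertices of the cube $\{0,1\}^q$, and an edge $e$ of the cube with ends at $\pm x_*$, with the following properties.
\begin{enumerate}
\item[1)] If $c$ equals $2\delta$ on the edges of the cube and $0$ on all other pairs, then $\langle\prod_uF(x_u)\rangle^c_{2^qw}\neq0$.
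\item[2)] Suppose that $F=F^{(2w)}$, and change the phase of $e$ to $0$. Then every diagram with this phase has input weight at least $2^qw$. Those of input weight $2^qw$ add up to
\begin{equation}
\pm\sum_{k,l}(-1)^l\,\xi_k(x_*)^\top C_{kl}\,\xi_l(-x_*), \label{open}
\end{equation}
where the finite block matrix $(C_{kl})$ is positive semidefinite and its range is the support of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first identify the diagrams. In 1), every vertex has at least $q$ legs. Input weight $2^qw$ therefore forces $T$ at every vertex, and the diagram is the cube.

In 2), consider an end of $e$ with $q_1$ legs, of which $n_1\ge q-1$ are joined. The phase gives $2\delta n_1\equiv2\delta(q-1)$, while $F=F^{(2w)}$ gives $2\delta q_1\equiv2\delta q$. Thus $q_1>n_1$, and again every vertex has at least $q$ legs. At input weight $2^qw$ every vertex carries $T$. The cube edges other than $e$ then use all legs but two. These two cannot be joined, since $e$ has phase $0$. So the diagram is the cube with $e$ cut open.

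In both cases the sum is $(q!)^{2^q}$ times the corresponding contraction of copies of the tensor $T$. We choose the points by successive doubling. Let $J\xi_k=(-1)^k\xi_k$. Since $T$ has a single type, $J^{\otimes q}T=\pm T$. Since $\gamma$ is even, an edge factor is unchanged when both ends are reflected through $0$ and $J$ is applied to both legs. For $x>0$, the edge joining $\xi_{k,a}$ at $x$ to $J\xi_{l,b}$ at $-x$ has the factor
\begin{equation}
\mathbf 1_{a=b}\,\gamma^{(k+l)}(2x)=\mathbf 1_{a=b}\frac{H(2H-1)}{\Gamma(2\delta)}\int_0^\infty(-s)^{k+l}s^{2\delta-1}e^{-2xs}\,ds. \label{RP}
\end{equation}
Up to sign, this is a scalar product on the legs.

Start with one vertex and $M_0=T$. Suppose that a $j$-dimensional cube has been placed, and let $M_j$ be its contraction, a tensor with $q-j$ unused slots at each vertex. Translate the cube into $(0,\infty)$, which does not change $M_j$. The contraction of its mirror image is $\pm M_j$ with $J$ applied in every slot. Now join each vertex to its mirror image.

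View $M_j$ as a matrix $M$ whose columns correspond to the slots just joined, in a basis orthonormal for the product of the scalar products (\ref{RP}). Then $M_{j+1}=\pm MM^\top$, with $J$ applied in the mirror slots. The matrices $MM^\top$ and $M$ have the same range. By induction $M_j\ne0$ for all $j\le q$, and the support of $M_j$ in an unused slot of the original vertex is the support of $T$.

The case $j=q$ proves 1). For 2), leave the original vertex unjoined in the last doubling, and take $(C_{kl})=(q!)^{2^q}MM^\top$.
\end{proof}

We now introduce a second model, marked by tildes, with the same $m$ and with index $\wt H$. A set $\VV\subset\mathcal S\times\wt{\mathcal S}$ is \emph{matched} if
\[
\langle F_1(x_1)\cdots F_n(x_n)\rangle_W=\langle\wt F_1(x_1)\cdots\wt F_n(x_n)\rangle_W
\]
for all $n,W,x$ and all $(F_u,\wt F_u)\in\VV$, each side being computed in its own model. By Zorn's lemma every matched set lies in a maximal one. In the next four lemmas, $\wt H\ne\frac12$ and $\VV$ is a maximal matched set with at least one nonconstant first entry.

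\begin{lemma}\label{closure}
The set $\VV$ is a closed vector space containing $(1,1)$. It is stable under the following operations, applied to both entries:
\begin{enumerate}
\item[1)] $F\mapsto F^{(c)}$;
\item[2)] $(F_1,\dots,F_n)\mapsto[F_1(x_1)\cdots F_n(x_n)]^c_\beta$;
\item[3)] $F\mapsto\partial F$.
\end{enumerate}
Moreover, if $F,\wt F$ have no constant term and $(\partial F,\partial\wt F)\in\VV$, then $(F,\wt F)\in\VV$.
\end{lemma}

\begin{proof}
In each case we compute a correlation containing the new series from correlations having old series in its place. The rule will be the same in both models, and valid whatever the other factors $\Xi$ are. Induction on the number of occurrences then shows that the new pair can be adjoined to $\VV$, and maximality concludes.

For linear combinations, limits and the constant $1$, the rule is clear, because a correlation is multilinear and involves finitely many coefficients. For 1), a monomial of type $(q,w)$ at a vertex $u$ without free legs satisfies $2w\equiv2\delta q\equiv\sum_vc_{uv}$. So Lemma \ref{phase} applies.

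For 2), let $P_\beta$ be the new series. Taylor expansion of the edges leading to $\Xi$ gives, for small $\varepsilon>0$,
\[
\langle F_1(y+\varepsilon x_1)\cdots F_n(y+\varepsilon x_n)\,\Xi\rangle_W^c=\sum_\beta\varepsilon^{-\beta}\langle P_\beta(y)\,\Xi\rangle_{W-\beta}.
\]
On the left, only the phases among the first $n$ vertices are prescribed. The series converges and its exponents lie in finitely many translates of $\mathbb N$. Its coefficients are therefore determined by its sum.

Finally, $\langle\partial F(y)\,\Xi\rangle_{W+1}=\frac{d}{dy}\langle F(y)\,\Xi\rangle_W$, which gives 3). If $F$ has no constant term, each diagram of $\langle F(y)\,\Xi\rangle_W$ has an edge at $y$. This function is then the unique primitive whose analytic continuation tends to $0$ as $y\to i\infty$.
\end{proof}

\begin{lemma}\label{partner}
The two entries of a pair in $\VV$ have the same constant term, order and degree. If one is quadratic, so is the other.
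\end{lemma}

\begin{proof}
Correlations of one factor give the constant terms. Let $F$ have a corner of type $(q,w)$. By Lemmas \ref{phase} and \ref{cube}, $\wt F$ admits a diagram of input weight $2^qw$ with nonzero phase on every edge of the cube. Hence $\wt F$ contains a monomial of degree at least $q$ and weight at most $w$. Together with the symmetric statement, this gives equality of degrees and orders.

Let $F\ne0$ be quadratic. Then $F-F^{(4\delta)}=0$, so $\wt F=\wt F^{(4\delta)}$. The series $\wt F$ has degree two and no constant term. It cannot also have a linear term, because $2\wt\delta\not\equiv4\wt\delta$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{quadratic}
The set $\VV$ contains a nonzero quadratic pair.
\end{lemma}

\begin{proof}
Let $\GG_w$ consist of $0$ and the initial terms of weight $w$ of first entries of $\VV$. It is a vector space. A first entry with initial term $P$ is called a \emph{lift} of $P$. Lemma \ref{closure}, 2), with $\beta=W_0-w$, gives the following rule for diagrams built on first entries.
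\begin{quote}
$(*)$ If no diagram of phase $c$ has input weight below $W_0$, then the component of weight $w$ of the sum of those of input weight $W_0$ belongs to $\GG_w$.
\end{quote}

Call $(r,C)$ \emph{admissible} if $C$ is a positive semidefinite $m\times m$ matrix and $Q_{r,C}=\frac12\xi_r^\top C\xi_r$ belongs to $\GG_{2\delta+2r}$. Let $E_k\subset\R^m$ be the sum of the ranges of $C$ over the admissible pairs with $r\le k$. These spaces increase with $k$. Let $D$ be the span of all $v\cdot\xi_k$ with $v\in E_k$.

Joining a leg $v\cdot\xi_k$ at $0$ to a vertex $Q_{r,C}$ at $y>0$ replaces this leg by $(-1)^k\gamma^{(k+r)}(y)\,Cv\cdot\xi_r(y)$. The part of level $k$ of this expression is also its part proportional to $y^{-2\delta-2r}$. It equals $(-1)^rH(2H-1)y^{-2\delta-2r}$ times
\begin{equation}
A_{r,C}(v\cdot\xi_k):=\mathbf 1_{k\ge r}\,\frac{\Gamma(2\delta+k+r)}{\Gamma(2\delta)\,(k-r)!}\;Cv\cdot\xi_k. \label{A}
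\end{equation}
Choose finitely many admissible pairs which generate all the $E_k$, and let $A$ be the sum of their operators (\ref{A}). For the scalar product making the $\xi_{k,a}$ orthonormal, $A$ is positive semidefinite, preserves levels and has range $D$. Let $\Pi$ be the projection on its kernel. At level $k$ this is the projection $\Pi_k$ on $E_k^\perp$.

\emph{Step 1: the quadratic elements of $\GG_w$ are stable under $\Pi\otimes\Pi$.} Let $P$ be such an element. Apply $(*)$ to lifts of $Q_{r,C}$ at $y$ and of $P$ at $0$, with phase $2\delta$. At the least input weight the two vertices are quadratic and are joined by exactly one edge. Summing over the chosen pairs gives $(A\otimes1+1\otimes A)P\in\GG_w$. On the finite-dimensional space of quadratics of weight $w$, the operator $A\otimes1+1\otimes A$ is diagonalizable. Its spectral projection on the kernel is $\Pi\otimes\Pi$, which is therefore a polynomial in it.

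\emph{Step 2: every corner $T$ of a first entry $F$ has its support in $D$.} Let $T$ have weight $w$. We may replace $F$ by $F^{(2w)}$. By $(*)$ and Lemma \ref{cube}, the component of (\ref{open}) of any weight $w'$ belongs to $\GG_{w'}$.

Suppose that the claim fails. Let $r$ be the least level at which some vector in the support of $T$ has a component outside $E_r$. The component of (\ref{open}) of weight $2\delta+2r$ is a combination of terms
\[
\xi_{k+i}^\top C_{kl}\,\xi_{l+j},\qquad k+i+l+j=2r,\quad i,j\ge0.
\]
If $k<r$, the range of $C_{kl}$ lies in $E_k\subset E_{k+i}$, so $\Pi\otimes\Pi$ kills the term. The same holds if $l<r$. Only $k=l=r$ remains, and Step 1 shows that $(r,\Pi_rC_{rr}\Pi_r)$ is admissible. The range of this matrix then lies in $E_r\cap E_r^\perp$, so the matrix vanishes. Since $(C_{kl})$ is positive semidefinite, $\Pi_rC_{rl}=0$ for all $l$. This contradicts the choice of $r$.

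\emph{Step 3: every such corner $T$, of type $(q,w)$, belongs to $\GG_w$.} Put $F$ at $0$, and put lifts of $Q_{r_1,C_1},\dots,Q_{r_q,C_q}$ at distinct points $y_1,\dots,y_q>0$. Prescribe phase $2\delta$ between $0$ and each $y_i$, and phase $0$ elsewhere. The central vertex needs at least $q$ legs. At the least input weight it carries $T$, and the other vertices carry the $Q_{r_i,C_i}$. Each of these has one remaining leg, which phase $0$ forces to be free.

By $(*)$, the component of weight $w$ of the result lies in $\GG_w$. It is a finite sum of products of powers of the $y_i$, so each coefficient lies in $\GG_w$. The coefficient of $\prod_iy_i^{-2\delta-2r_i}$ is a nonzero multiple of the symmetrization of $(A_{r_1,C_1}\otimes\dots\otimes A_{r_q,C_q})T$. Summing gives $A^{\otimes q}T\in\GG_w$.

By Step 2, $T$ belongs to the space of polynomials of type $(q,w)$ in elements of $D$. This space has finite dimension and $A^{\otimes q}$ is invertible on it. The nonzero polynomial $A^{\otimes q}T$ is a corner of its lift, so the argument can be repeated. Thus $(A^{\otimes q})^jT\in\GG_w$ for all $j\ge1$, and the Cayley-Hamilton theorem gives $T\in\GG_w$.

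\emph{Step 4: removal of the higher degrees.} Some first entry has a corner, so $D\ne0$ by Step 2. Hence some nonzero $Q_{r,C}$ has a lift $F$. If $F$ has components of degree at least $3$, take the one of least weight and then of largest degree. It is a corner, so it has a lift by Step 3. Subtracting this lift removes the corner and otherwise changes only components of larger weight.

Repeat this operation. If it never stops, the orders of the subtracted lifts tend to infinity, and so do those of their partners by Lemma \ref{partner}. In either case we obtain a pair in $\VV$ whose first entry has degree two and initial term $Q_{r,C}$. The operation $F\mapsto F^{(4\delta)}$ removes its linear part, and Lemma \ref{partner} concludes.
\end{proof}

\begin{lemma}\label{lin}
We have $\wt H=H$, and $\VV$ contains a nonzero pair of linear series.
\end{lemma}

\begin{proof}
Choose a nonzero quadratic pair $(Q,\wt Q)\in\VV$ of least order. Let $r$ be the least level occurring anywhere in $Q$, and define the linear series $\ell_a=\partial Q/\partial\xi_{r,a}$. The series $[Q(x)Q(0)]^{2\delta}_\beta$ is quadratic, and its coefficient of $\xi_{r,a}^2$ is $\langle\ell_a(x)\ell_a(0)\rangle_\beta$. By (\ref{two}) this is nonzero for some $a$ and $\beta$. Minimality shows that $Q$ has order $2\delta+2r$. Its initial term is thus $\frac12\xi_r^\top C\xi_r$ with $C$ symmetric and nonzero.

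The same applies to $\wt Q$, so $\delta+r=\wt\delta+\wt r$. Since $\delta,\wt\delta\in(0,1)$, we get $\wt H=H$ and $\wt r=r$.

Put $\lambda_a=\sum_bC_{ab}\ell_b$, and define $\wt\lambda_a$ likewise. The part of level $r$ of the vector $\lambda$ is $C^2\xi_r\neq0$. Consider
\[
N^{6\delta+6r}\langle Q(y)\,Q(N)\,Q(2N)\,Q(y')\,\Xi\rangle_{W+6\delta+6r},
\]
restricted to phase $2\delta$ on the three pairs $(y,N)$, $(N,2N)$ and $(2N,y')$. These pairs carry single edges, which use all the legs at $N$ and $2N$. As $N\to\infty$, only diagrams in which the six legs of these edges have level $r$ survive. The limit is
\[
(-1)^r\gamma^{(2r)}(1)^2\gamma^{(2r)}(2)\sum_a\langle\lambda_a(y)\lambda_a(y')\,\Xi\rangle_W .
\]
The constant is nonzero and common to both models. By induction, the two models agree on all correlations containing entries of $\VV$ and any number of factors $\lambda$ whose indices are summed in pairs.

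Now consider all tensors of the form
\[
t_{a_1\dots a_j}=\langle\lambda_{a_1}(y_1)\cdots\lambda_{a_j}(y_j)F_1(x_1)\cdots F_n(x_n)\rangle_W,\qquad(F_u,\wt F_u)\in\VV,
\]
and their counterparts $\wt t$. Their tensor products can be read off from correlations. Indeed, if a group of factors $\Xi_2$ is translated to infinity, then $\langle\Xi_1\Xi_2\rangle_W$ tends to $\sum_{W_1+W_2=W}\langle\Xi_1\rangle_{W_1}\langle\Xi_2\rangle_{W_2}$, and dilating the points of $\Xi_1$ separates the terms of this finite sum.

So the hypothesis of Theorem \ref{weyl} holds, and one orthogonal matrix $O$ carries every $t$ to $\wt t$. This says that $\VV$ stays matched when the pairs $((O\lambda)_a,\wt\lambda_a)$ are adjoined. By maximality they belong to $\VV$.
\end{proof}

\begin{theorem}\label{formal}
Let $H\ne\frac12$ and $\wt H\in(0,1)$. Let $\VV$ be a matched set with a nonconstant first entry. Then $\wt H=H$, and there is a formal all-pass filter $U$ such that $\wt F=UF$ for all $(F,\wt F)\in\VV$.
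\end{theorem}

\begin{proof}
If $\wt H=\frac12$, all correlations of the second model with $W>0$ vanish. This contradicts Lemmas \ref{phase} and \ref{cube}. So $\wt H\neq\frac12$, and we may assume that $\VV$ is maximal. Lemma \ref{lin} gives $\wt H=H$ and a nonzero linear pair $(u,\wt u)$.

By (\ref{two}), $u(z)^\top u(-z)=\wt u(z)^\top\wt u(-z)$. In particular $u$ and $\wt u$ vanish to the same order at $z=0$. By Lemma \ref{closure} we may divide both by this power of $z$, and multiply both by any power series. After the division, $g(z)=u(z)^\top u(-z)$ is even and $g(0)>0$. Multiplying by $g^{-1/2}$, we may assume that $g=1$.

The Gram-Schmidt process over $\R[[z]]$ completes $u$ and $\wt u$ to formal all-pass filters. Apply their inverses to the two models. This reduces us to the case $(\xi_{0,1},\xi_{0,1})\in\VV$. The diagrams of $\xi_{0,1}$ at $x$ and $F$ at $0$ add up to
\[
\sum_{k\ge0}\frac{x^k}{k!}\,\xi_{k,1}F+\sum_{k\ge0}(-1)^k\gamma^{(k)}(x)\frac{\partial F}{\partial\xi_{k,1}}.
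\]
By Lemma \ref{closure}, $\VV$ is therefore stable under multiplication by $\xi_{k,1}$ and under $\partial/\partial\xi_{k,1}$. It is then stable under $\sum_j\frac{1}{j!}(-\xi_{k,1})^j(\partial/\partial\xi_{k,1})^j$, which sets $\xi_{k,1}$ to zero. Since $\VV$ is closed, we can also set all the $\xi_{k,1}$ to zero at once.

Expand $F=\sum_\mu\mu F_\mu$ and $\wt F=\sum_\mu\mu\wt F_\mu$, where $\mu$ runs over the monomials in the $\xi_{k,1}$ and the coefficients involve only the other $m-1$ coordinates. We have shown that all the pairs $(F_\mu,\wt F_\mu)$ belong to $\VV$. If all their first entries are constant, as happens when $m=1$, then $\wt F_\mu=F_\mu$ by Lemma \ref{partner}. Otherwise induction on $m$ gives one formal all-pass filter $U_1$ of size $m-1$ with $\wt F_\mu=U_1F_\mu$ for all $F$ and $\mu$. We then take $U=1\oplus U_1$.
\end{proof}

\section{Discrete observation}

Let $0<t_1<t_2<\cdots$ be observation times such that
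\[
t_k\to\infty,\qquad t_{k+1}/t_k\to1.
\]
This covers $t_k=k\Delta$ for every $\Delta>0$, and also $t_k=k^\alpha$ for every $\alpha>0$.

\subsection{A functional of the noise is observed}

Consider two processes $Y_t=\Phi(\vartheta_tB)$ and $\wt Y_t=\wt\Phi(\vartheta_t\wt B)$ in $\R^p$, where $B$ and $\wt B$ have indices $H$ and $\wt H$. By adding unused coordinates we may assume that both noises have dimension $m$.

\begin{theorem}\label{main}
Let $H\in(0,1)\setminus\{\frac12\}$ and $\wt H\in(0,1)$. Suppose that $\Phi$ and $\wt\Phi$ have fading memory and that $\Phi$ is not almost surely constant. The following are equivalent.
\begin{itemize}
\item[(i)] The sequences $(Y_{t_k})_{k\ge1}$ and $(\wt Y_{t_k})_{k\ge1}$ have the same law.
\item[(ii)] The processes $(Y_t)_{t\in\R}$ and $(\wt Y_t)_{t\in\R}$ have the same finite-dimensional distributions.
\item[(iii)] $\wt H=H$, and there is an all-pass filter $U$ such that $\wt\Phi(B)=\Phi(UB)$ almost surely.
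\end{itemize}
If $\Phi$ and $\wt\Phi$ have moments of all orders, these are also equivalent to
\begin{itemize}
\item[(iv)] $E\prod_{u=1}^nY^{i_u}_{t_{k_u}}=E\prod_{u=1}^n\wt Y^{i_u}_{t_{k_u}}$ for all $n$, all coordinates $i_u$ and all distinct $k_1,\dots,k_n$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $UB$ is an fBm and $U$ commutes with shifts, (iii) implies (ii), which implies (i) and (iv). Applying $\arctan$ to each coordinate preserves fading memory and changes neither (i) nor (iii). It therefore suffices to prove that (iv) implies (iii) when all moments exist.

\emph{Step 1: the symbols are matched.} Fix $i_1,\dots,i_n$, and let $d_W(x)$ be the difference of the correlations of the corresponding symbols. Suppose that $W$ is the least index for which $d_W$ is not identically zero. Given distinct positive $x_u$, choose observation times of the form $Nx_u^N$ with $x^N\to x$ as $N\to\infty$. The expansion (\ref{exp}) is locally uniform in $x$, so (iv) gives $d_W(x^N)\to0$. Thus $d_W(x)=0$, and translation invariance gives a contradiction.

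By Lemma \ref{holo}, some coordinate of $\Phi$ has a nonconstant symbol. Theorem \ref{formal} now gives $\wt H=H$ and a formal all-pass filter $U_0$ such that
\begin{equation}
\wt f_q=U_0(z_1)\otimes\dots\otimes U_0(z_q)f_q \label{formalid}
\end{equation}
as formal series, for all $q$ and all coordinates of $\Phi$.

\emph{Step 2: construction of a true filter.} The series $U_0$ need not converge. Call a \emph{slice} of $f_q$ any vector function of $z_1$ obtained by fixing the last $q-1$ indices and taking a Taylor coefficient at $z_2=\dots=z_q=0$. By Lemma \ref{holo}, all slices in both models are holomorphic in one strip around $i\R$. Move the last $q-1$ factors of (\ref{formalid}) to the other side. This shows that, for each slice $u$ of $f_q$, the series $U_0u$ is a finite linear combination of slices of $\wt f_q$. So it is also holomorphic in the strip.

Take the span over the field $\R((z))$ of all slices of all kernels of $\Phi$. Choose a basis consisting of slices, and let $S$ be the matrix with these columns. Put $\wt S=U_0S$ and
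\[
G(z)=S(-z)^\top S(z)=\wt S(-z)^\top\wt S(z).
\]
On $i\R$ we have $G=S^*S$, and $S$ has full column rank outside a discrete set. So $g=\det G$ is not identically zero. Define the meromorphic matrices
\[
P(z)=S(z)G(z)^{-1}S(-z)^\top,\qquad K(z)=\wt S(z)G(z)^{-1}S(-z)^\top .
\]
Every slice satisfies $Pu=u$ and $Ku=U_0u$. By symmetry of $f_q$ the same relations hold in each of its slots. Hence
\begin{equation}
f_q=P(z_1)\otimes\dots\otimes P(z_q)f_q,\qquad\wt f_q=K(z_1)\otimes\dots\otimes K(z_q)f_q. \label{trueid}
\end{equation}
After multiplication by $g(z_1)\cdots g(z_q)$, these are identities between the Taylor series of holomorphic functions on the connected domain of Lemma \ref{holo}. They therefore hold almost everywhere on $(i\R)^q$.

At points of $i\R$ where $g\ne0$, the matrix $P$ is an orthogonal projection and $K^*K=P$. For $\lambda>0$, extend the partial isometry $K(i\lambda)$ to a unitary matrix $U(i\lambda)$. This can be done measurably by applying Gram-Schmidt to the columns of $I-P$ and $I-KK^*$. Put $U(-i\lambda)=\overline{U(i\lambda)}$. Then $UP=K$, and (\ref{trueid}) shows that $\wt\Phi(B)$ and $\Phi(UB)$ have the same kernels.
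\end{proof}

Condition (iv) uses each time only once, so the theorem extends to indirect measurements. Suppose that the data have all moments and are conditionally independent given $Y$, with conditional means $Y_{t_k}$. Their law then determines the moments in (iv), and hence the model up to a filter. Examples are independent centered errors of unknown law and Poisson counts. Another is squared returns in a driftless stochastic volatility model without leverage, where $Y$ is the integrated variance over one step.

Both main hypotheses are needed.
\begin{itemize}
\item Let $H=\frac12$. The real part of the complex Ornstein-Uhlenbeck process with drift $(-1+i\omega)Z$ has covariance proportional to $e^{-|t|}\cos\omega t$. The frequencies $\omega$ and $\omega+2\pi/\Delta$ give the same law on $\Delta\mathbb Z$.
\item The bound $e^{-\kappa L}$ in (\ref{fading}) cannot be replaced by $e^{-\kappa L^\beta}$ with $0<\beta<1$. Take a real bump $\chi$ of Gevrey class $1/\beta$ supported in $(1,2)$. The first-chaos kernels $\chi(|\lambda|)|\lambda|^{H-1/2}$ and $\chi(|\lambda|-2\pi/\Delta)|\lambda|^{H-1/2}$ satisfy the weaker bound. They give different Gaussian processes with the same law on $\Delta\mathbb Z$.
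\end{itemize}

\subsection{A function of a hidden state is observed}

Consider the system
\begin{equation}
dZ_t=b(Z_t)\,dt+\sigma\,dB_t,\qquad Y_t=h(Z_t), \label{sde}
\end{equation}
where $b:\R^d\to\R^d$ and $h:\R^d\to\R^p$ are Lipschitz and $\sigma$ is any $d\times m$ matrix. Let $\varphi_t(z,w)$ be the solution started from $z$ when $B$ is replaced by a continuous input $w$ with $w(0)=0$. The system is \emph{stable} if, for some $C,\kappa>0$,
\[
|\varphi_t(z,w)-\varphi_t(z',w)|\le Ce^{-\kappa t}|z-z'|\qquad\text{for all }z,z',w\text{ and }t\ge0.
\]
This holds under the contraction condition $\langle b(z)-b(z'),z-z'\rangle\le-\kappa|z-z'|^2$ used in \cite{HR}.

\begin{lemma}\label{stable}
A stable system has a stationary solution, adapted to the past increments of $B$, which attracts all other solutions exponentially fast. For this solution $Y_0$ has fading memory and moments of all orders.
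\end{lemma}

\begin{proof}
Let $Z^L=\varphi_L(0,\vartheta_{-L}B)$, a function of the noise on $[-L,0]$. Stability and stationarity of the increments give
\[
\|Z^{L+1}-Z^L\|_r\le Ce^{-\kappa L}\|\varphi_1(0,B)\|_r,\qquad r\ge1.
\]
The last norm is finite by Gronwall's lemma. So $Z^L$ converges exponentially fast in every $L^r$ along the integers, and by stability along the reals. The shifts of the limit form the required solution.
\end{proof}

Theorem \ref{main} thus applies to any two stable systems, whatever their state dimensions. To recover the state equation itself, we use two standard conditions. The system is \emph{observable} if any two distinct initial states give different outputs for some input. It is \emph{invertible} if, in the stationary regime, $(Y_s)_{s\le0}$ and $(B_s)_{s\le0}$ generate the same completed $\sigma$-field.

\begin{theorem}\label{state}
Consider two stable and invertible systems (\ref{sde}) with noises of dimension $m$ and $H\ne\frac12$. Suppose that their stationary outputs have the same law at the times $t_k$. Then $\wt H=H$, and there is $O\in O(m)$ such that the closed set
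\[
R=\big\{(z,\wt z):\ h(\varphi_t(z,Ow))=\wt h(\wt\varphi_t(\wt z,w))\text{ for all inputs }w\text{ and all }t\ge0\big\}
\]
carries a coupling of the two stationary state distributions.

If both systems are observable, $R$ is the graph of a bijection $\Psi$ between forward invariant sets of full stationary measure, and on its domain
\[
\wt h\circ\Psi=h,\qquad\Psi(\varphi_t(z,Ow))=\wt\varphi_t(\Psi(z),w).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{main} we can take $B=U\wt B$ and $Y=\wt Y$. By invertibility the pasts of $B$ and $\wt B$ generate the same $\sigma$-field. Intersecting with the first chaos gives $U\HH_-=\HH_-$, where $\HH_-$ is the closed span of the step functions on $(-\infty,0]$.

Multiplication by $z^{1/2-H}$ maps the complexification of $\HH_-$ into the Hardy space $H^2$ of the right half-plane, isometrically up to a constant. This is the representation of \cite{MVN}. The map is onto, because its image is closed, shift invariant, and contains the outer function $z^{1/2-H}/(1+z)$ in each coordinate. So both $U$ and $U^*$ preserve the Hardy space. The entries of $U$ and their conjugates then belong to $H^\infty$, and are constant. Thus $U$ is a real orthogonal matrix $O$.

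In the same representation, the future of $\wt B$ is a continuous path determined by the past, plus an independent Riemann-Liouville process. The Cameron-Martin space of the latter on $[0,T]$ contains all smooth paths vanishing near $0$. So the conditional law of the future has full support among the inputs on $[0,T]$. The pair $(Z_0,\wt Z_0)$ is determined by the past, the outputs agree, and solutions depend continuously on the input. Hence $(Z_0,\wt Z_0)\in R$ almost surely.

Concatenation of inputs shows that $R$ is forward invariant. Under observability, either entry of a pair in $R$ determines the other. This gives $\Psi$ and the two identities.
\end{proof}

\subsection{$X$ is observed and $V$ is hidden}

We return to (\ref{linear}), now with unknown drift functions and unknown noise parameters:
\begin{equation}
dX_t=b(X_t)\,dt+dV_t,\qquad dV_t=a(V_t)\,dt+\sigma\,dB_t. \label{casc}
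\end{equation}
All processes are real and $\sigma>0$. The functions $a,b$ are $C^1$, with $-K\le a',b'\le-\kappa$ for some $K,\kappa>0$. Adding a constant to $V$ does not affect $X$, so we normalize $a(0)=0$. We write $\eta=(H,\sigma,a,b)$.

\begin{theorem}\label{cascade}
Let $H\neq\frac12$. The stationary processes $X$ with parameters $\eta$ and $\wt\eta$ have the same law at the times $t_k$ if and only if either $\wt\eta=\eta$, or $(\wt H,\wt\sigma)=(H,\sigma)$ and
\begin{equation}
b(x)=-\theta(x-\mu),\quad a(v)=-\rho v,\qquad\wt b(x)=-\rho(x-\mu),\quad\wt a(v)=-\theta v \label{swap}
\end{equation}
for some $\theta,\rho>0$ and $\mu\in\R$.
\end{theorem}

\begin{proof}
In case (\ref{swap}), $X_0-\mu$ is the Wiener integral of $\sigma z/((z+\theta)(z+\rho))$ in both models. This proves sufficiency.

For necessity we check the hypotheses of the first part of Theorem \ref{state}. The differences $D^X,D^V$ of two solutions with the same input satisfy
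\[
|D^V_t|\le e^{-\kappa t}|D^V_0|,\qquad|D^X_t|\le e^{-\kappa t}\big(|D^X_0|+Kt|D^V_0|\big).
\]
So the system is stable. The past of $X$ determines the past increments of $V$. The shifts of fBm are mixing, so the ergodic theorem gives
\[
V_0=EV_0+\lim_{T\to\infty}\frac1T\int_{-T}^0(V_0-V_s)\,ds.
\]
Thus the past of $X$ determines that of $V$, and then that of $B$. So the system is invertible.

We obtain $\wt H=H$, a sign $O$, and states $(x_0,v_0)$ and $(x_0,\wt v_0)$ which give the same output $x(\cdot)$ under the inputs $Ow$ and $w$, for every $w$. Both $x-\sigma Ow$ and $x-\wt\sigma w$ are $C^1$. A nondifferentiable $w$ shows that $O=1$ and $\wt\sigma=\sigma$.

Every continuous path $x(\cdot)$ starting at $x_0$ is an output, since the first equation of (\ref{casc}) can be solved for $v$ and the second for $w$. Put $p=v_0-x_0$ and $\wt p=\wt v_0-x_0$. Along such a path,
\[
v(t)=x(t)+p-\int_0^tb(x(s))\,ds,\qquad\wt v(t)=x(t)+\wt p-\int_0^t\wt b(x(s))\,ds.
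\]
Computing the derivative of $x-\sigma w$ in both systems gives $b(x)+a(v)=\wt b(x)+\wt a(\wt v)$. Take a path which moves quickly to a point $y$, stays there for a time $t$, and moves quickly to a point $x$. In the limit,
\begin{equation}
b(x)+a\big(x+p-tb(y)\big)=\wt b(x)+\wt a\big(x+\wt p-t\wt b(y)\big),\qquad x,y\in\R,\ t\ge0. \label{fe}
\end{equation}
Differentiate in $t$. At $t=0$ this gives $\wt b=cb$ for a constant $c>0$. Since $b$ takes both signs, we then have
\[
a'(x+p+s)=c\,\wt a'(x+\wt p+cs),\qquad x,s\in\R.
\]

If $c=1$, (\ref{fe}) gives $a(\cdot+p)=\wt a(\cdot+\wt p)$. Both $a$ and $\wt a$ vanish only at $0$, so $p=\wt p$ and $\wt\eta=\eta$.

If $c\ne1$, the two arguments in the last display vary independently. Hence $a'=-\rho$ and $\wt a'=-\theta$ are constants, with $\rho=c\theta$. Equation (\ref{fe}) at $t=0$ gives $(1-c)b'=\rho-\theta$. So $b'=-\theta$ and $\wt b=cb$, which is (\ref{swap}).
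\end{proof}

Thus the linear model with $\theta\neq\rho$ is the only member of this class that is not fully identified. In particular, the estimators of $(\theta,\rho)$ in \cite{EEV} which use $X$ alone must be understood as estimators of the unordered pair.

We finish with a minimum distance estimator in the spirit of \cite{PTV,HR}. Fix $\Delta>0$. Let $\Theta$ be a set of parameters with common constants $\kappa,K$, which is compact when $a$ and $b$ carry the topology of locally uniform convergence. Let $g_j:\R^{l_j}\to\mathbb C$, $j\ge1$, enumerate the functions $x\mapsto e^{iu\cdot x}$ with $u\in\mathbb Q^l$ and $l\ge1$. Let $m_j(\eta)$ be the stationary mean of $g_j(X_\Delta,\dots,X_{l_j\Delta})$. Given the data $X_\Delta,\dots,X_{n\Delta}$, let $\widehat\eta_n$ minimize over $\Theta$ the contrast
\[
D_n(\eta)=\sum_{j\ge1}2^{-j}\Big|\frac1n\sum_{k=0}^{n-l_j}g_j\big(X_{(k+1)\Delta},\dots,X_{(k+l_j)\Delta}\big)-m_j(\eta)\Big| .
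\]

\begin{theorem}\label{consistent}
Let the data come from (\ref{casc}), with any initial condition, $\eta\in\Theta$ and $H\ne\frac12$. If $a$ and $b$ are not both affine, then $\widehat\eta_n\to\eta$ almost surely. If both are affine, then almost surely every limit point of $\widehat\eta_n$ is $\eta$ or its exchange (\ref{swap}).
\end{theorem}

\begin{proof}
The bound in the proof of Lemma \ref{stable} is uniform over $\Theta$. On a bounded interval, the law of fBm is weakly continuous in $H$, and the solution is continuous in the coefficients and the input by Gronwall's lemma. Hence each $m_j$ is continuous, and a minimizer exists.

By the ergodic theorem and Lemma \ref{stable}, $D_n(\eta)\to0$ almost surely. The triangle inequality gives
\[
\sum_j2^{-j}|m_j(\widehat\eta_n)-m_j(\eta)|\le2D_n(\eta).
\]
So every limit point of $\widehat\eta_n$ has the same sampled law as $\eta$. Theorem \ref{cascade} and compactness conclude.
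\end{proof}

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix}

Here $H\in(0,1)$ is arbitrary. Let $\HH_L$ be the closed span of the step functions on $[-L,L]$. For such a step function $h$ and a smooth function $\psi$,
\begin{equation}
\Big|\int h\psi\Big|\le CL^{\delta}\,\|h\|_{\HH}\sup_{|s|\le2L}\big(|\psi(s)|+L|\psi'(s)|\big). \label{dual}
\end{equation}
For $L=1$, multiply $\psi$ by a cutoff and use Plancherel's identity. Since $|2H-1|<1$, the integral $\int|\hat\psi(i\lambda)|^2|\lambda|^{2H-1}d\lambda$ is then controlled by the squared $C^1$ norm. The general case follows by self-similarity.

For a real functional $\Phi=\sum_qI_q(f_q)$, let $\Phi_L$ be the conditional expectation in (\ref{fading}). Its kernels $f_{q,L}$ belong to $\HH_L^{\otimes q}$.

\begin{lemma}\label{holo}
If $\Phi$ satisfies (\ref{fading}), then $f_q$ has a version which extends holomorphically to
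\[
\Big\{z\in\mathbb C^q:\ \sum_i|\mathrm{Re}\,z_i|<\kappa/2\Big\}.
\]
Each Taylor coefficient of $f_{q,L}$ at $0$ converges exponentially fast to that of $f_q$.
\end{lemma}

\begin{proof}
By (\ref{dual}), evaluation of $\hat h$ at $z$ has norm at most $CL^\delta(1+L|z|)e^{2L|\mathrm{Re}\,z|}$ on $\HH_L$. Taking tensor products shows that $f_{q,L}$ is entire. For $L\le L'\le L+1$, the difference $f_{q,L'}-f_{q,L}$ has norm $O(e^{-\kappa L})$ in $\HH_{L+1}^{\otimes q}$. So $f_{q,L}$ converges exponentially fast, uniformly on compact subsets of the stated domain. On $(i\R)^q$ the limit agrees almost everywhere with the $L^2$ limit $f_q$. Cauchy's estimates give the last assertion.
\end{proof}

\begin{lemma}\label{expansion}
If $\Phi_1,\dots,\Phi_n$ have fading memory and moments of all orders, then (\ref{exp}) holds uniformly on compact sets of configurations $x$ with distinct coordinates.
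\end{lemma}

\begin{proof}
The case $n=1$ is trivial. Let $n\ge2$ and $L=\sqrt N$. By interpolation, (\ref{fading}) holds in $L^n$ with another exponent. By H\"older's inequality, replacing each $\Phi_u$ by $\Phi_{u,L}$ costs $O(e^{-c\sqrt N})$.

Put $\mu_k(h)=\int h(s)s^kds/k!$, which is the $k$th Taylor coefficient of $\hat h$. By (\ref{dual}) its norm on $\HH_L$ is at most $CL^\delta(4L)^k/k!$. Let $B^u$ be the restriction of $\vartheta_{Nx_u}B$ to $\HH_L$. For $u\neq v$ and large $N$, expanding (\ref{cov}) gives
\begin{equation}
E[B^u(h)B^v(g)]=\sum_{k,l\ge0}(-1)^l\gamma^{(k+l)}\big(N(x_u-x_v)\big)\,\mu_k(h)\cdot\mu_l(g). \label{cross}
\end{equation}
We have $|\gamma^{(j)}(t)|\le(j+1)!\,|t|^{-2\delta-j}$. So the term $(k,l)$, as a bilinear form on $\HH_L$, has norm at most
\begin{equation}
(CL/N)^{2\delta+k+l}. \label{term}
\end{equation}
In particular all the cross-covariances have norm at most $\varrho=C'N^{-\delta}$.

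Next we truncate the chaos expansions. Let $\varepsilon=(n-1)\varrho$, which is small for large $N$. Dividing the cross-covariances by $\varepsilon$ leaves a positive semidefinite covariance, by diagonal dominance. So in law $B^u=\sqrt\varepsilon\,\zeta^u+\sqrt{1-\varepsilon}\,\chi^u$, where all the $\zeta^u,\chi^u$ are isonormal on $\HH_L$, and the $\chi^u$ are independent of each other and of $\zeta$.

Let $P_a$ multiply the $q$th chaos by $a^q$. Nelson's inequality states that $\|P_aG\|_n\le\|G\|_2$ for $0\le a\le(n-1)^{-1/2}$. Together with Mehler's formula and H\"older's inequality, it gives, for $G_u\in L^n$,
\[
\Big|E\prod_uG_u(B^u)\Big|=\Big|E\prod_u(P_{\sqrt\varepsilon}G_u)(\zeta^u)\Big|\le\prod_u\big\|P_{\sqrt{(n-1)\varepsilon}}\,G_u\big\|_2 .
\]
Discarding the chaoses of order above $q_0$ in each $\Phi_{u,L}$ therefore costs $O(N^{-\delta q_0/2})$. We choose $q_0>2A/\delta$.

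Apply the diagram formula to the finitely many remaining products of multiple integrals, and insert (\ref{cross}) on every edge. This yields exactly the diagrams without free legs of Section 2, at the points $Nx_u$, built on the symbols of the truncated $\Phi_{u,L}$. The kernels have norms bounded uniformly in $L$. By (\ref{term}), the sum converges absolutely, and the diagrams of input weight above $2A+2$ contribute $O(N^{-A-1})$.

Finitely many diagrams remain. In these, Lemma \ref{holo} allows us to replace $f_{q,L}$ by $f_q$ with an error $O(e^{-c\sqrt N})$. A diagram of input weight $W$ then contributes $N^{-W}$ times its value at $x$. All diagrams with $W\le A$ are present, because their vertices have degree at most $A/\delta<q_0$. The others contribute $o(N^{-A})$. This proves (\ref{exp}).
\end{proof}

\end{document}
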